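# Chaining Infinitely Many Value Functions: Uniform Convergence and Vanishing Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Chained TD (Schmitt, Shawe-Taylor and van Hasselt 2022) learns off-policy through a sequence of value functions, each bootstrapping on its predecessor. Its expected update converges for every fixed chain length, and its fixed points approach the off-policy TD solution if a spectral condition holds. This guarantee takes the limit in time before the limit in length, and it leaves open how often the condition is met.

We first strengthen the conclusion. With one problem-independent schedule of positive step-sizes, a chain of any length, even infinite, converges almost surely on a single trajectory. Under the same spectral condition the convergence is uniform along the chain, so time and length may grow in any way, and the averaged iterates are asymptotically equivalent to least-squares TD. With a common step-size the joint limit can fail to exist.

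We then replace the spectral condition by a count of features. On every finite MDP, with $F$ Gaussian random features and $N$ effective states, it fails with probability at most $8\exp(-c\min\{N/F,\sqrt N\})$, where $c>0$ depends only on the discount. The exponent is optimal up to a constant factor. This proves a conjecture of Schmitt et al. in a stronger form, since the MDP need not be random.

---

An agent that learns off-policy can evaluate many ways of acting from one stream of experience. With function approximation and bootstrapping, however, its estimates may diverge (Baird 1995). Schmitt, Shawe-Taylor and van Hasselt (2022) avoid this by learning a chain of value functions. The first *link* of the chain evaluates the behaviour policy, and each later link performs one off-policy backup of the link before it.

Longer chains are needed for smaller bias, so a guarantee for each fixed length is not enough. Errors can grow as they travel along the chain. Schmitt et al. observe oscillations when all links are trained concurrently, and they leave their mitigation to future work. They also conjecture that the spectral condition behind the vanishing bias is likely to hold on random MDPs with many more states than features.

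In this paper we address both points. We show that halving the step-size from link to link, with periodic resets, bounds the amplification independently of the length of the chain. This gives a convergence theorem for infinite chains with sampled updates (Propositions 2 and 3). We then prove the conjecture for arbitrary MDPs and correlated Gaussian features (Proposition 5). Two diagnostic MDPs show that a common step-size does not suffice in general and that our probability bound has the right exponent.

## 1 Background

We consider an MDP with $S$ states, finitely many actions, bounded rewards and discount $0<\gamma<1$. The behaviour policy $\mu$ induces an irreducible chain with stationary distribution $d$, and it gives positive probability to every action that the target policy $\pi$ may take. Let $D=\operatorname{diag}(d)$, let $P$ be the transition matrix of $\pi$, and let $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$. The spectral radius of a matrix is written $\rho(\cdot)$.

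Values are linear in the features $\phi_t=\phi(S_t)\in\mathbb R^F$, and the feature matrix $\Phi$ has independent columns. *Concurrent chained TD* updates

$$
\begin{aligned}
\theta^0_{t+1}&=\theta^0_t+\alpha^0_t\,(R_{t+1}+\gamma\phi_{t+1}^\top\theta^0_t-\phi_t^\top\theta^0_t)\,\phi_t,\\
\theta^k_{t+1}&=\theta^k_t+\alpha^k_t\rho_t\,(R_{t+1}+\gamma\phi_{t+1}^\top\theta^{k-1}_t-\phi_t^\top\theta^k_t)\,\phi_t\qquad(k\ge1).
\end{aligned}\tag{1}
$$

Define

$$
X=\Phi^\top D\Phi,\quad Y=\Phi^\top DP\Phi,\quad A_\pi=X-\gamma Y,\quad G=\gamma X^{-1}Y,\quad \Pi=\Phi X^{-1}\Phi^\top D,
$$

and let $b_\pi$ be the stationary mean of $\rho_tR_{t+1}\phi_t$. Let $A_\mu,b_\mu$ be the on-policy counterparts of $A_\pi,b_\pi$. The eigenvalues of $A_\mu$ have positive real part (Tsitsiklis and Van Roy 1997).

Schmitt et al. prove that for a finite chain with a small common step-size, the expected update converges to

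$$
\theta^0_*=A_\mu^{-1}b_\mu,\qquad \theta^k_*=G\theta^{k-1}_*+X^{-1}b_\pi. \tag{2}
$$

Their *spectral condition* is $\rho(G)=\rho(\gamma\Pi P)<1$. Under it the TD solution $\theta_\pi=A_\pi^{-1}b_\pi$ exists and

$$
\theta^k_*-\theta_\pi=G^k(\theta^0_*-\theta_\pi)\to0. \tag{3}
$$

The closest result for sampled updates is due to De Asis et al. (2020), who prove almost sure convergence of fixed-horizon methods for a fixed number of horizons. Perdomo et al. (2023) give finite-sample bounds for batch fitted Q-iteration under the spectral condition. Wu, Greenwald and Parr (2025) characterise the convergence of expected TD, fitted iteration and target networks. None of these gives bounds that are uniform in the length of a concurrently trained chain. Least-squares TD (LSTD; Bradtke and Barto 1996) and gradient TD (Sutton et al. 2009) need only an invertible $A_\pi$, but use matrix estimates or gradient corrections.

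Concerning features, Ghosh and Bellemare (2020) construct stable representations from the transition matrix. Ghavamzadeh et al. (2010) and Brellmann et al. (2023) study the error of LSTD with random features. We are not aware of an earlier proof of the conjecture of Schmitt et al.

## 2 Staggering the Step-Sizes

In the continuous-time limit, a link with relative step-size $a$ responds to a signal $e^{\lambda\tau}$ in its predecessor through the matrix $G(\lambda/a)$, where

$$
G(\lambda)=\gamma(\lambda I+X)^{-1}Y,\qquad G(0)=G.
$$

The spectral condition says that slow signals are damped. Fast signals are always damped. In between there may be a band of signals that are amplified, and with a common step-size every link amplifies the same band.

**Definition 1.** A problem is *non-resonant* if $\rho(G(\lambda))<1$ whenever $\operatorname{Re}\lambda\ge0$.

If successive step-sizes differ by a factor of two, a given signal lies in the amplified band of only a bounded number of links, and the others damp it. This suggests the following schedule. Non-identical gains have been used for a related purpose in the control of vehicle platoons (Khatir and Davison 2004; Barooah, Mehta and Hespanha 2009).

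> **Algorithm 1: Staggered chained TD**
>
> **Input:** $\pi$, $\mu$, a chain length $K\le\infty$, and initial values with $\sup_k|\theta^k_1|<\infty$.
>
> **Parameter:** any $\beta\in(1/2,1)$.
>
> For $t=1,2,\dots$
> 1. Act with $\mu$ and observe $R_{t+1},S_{t+1}$.
> 2. Set $\alpha_t=t^{-\beta}$ and the period $m_t=\lceil\log\log(t+2)\rceil$.
> 3. Update every link by (1) with $\alpha^k_t=\alpha_t\,2^{-(k\bmod m_t)}$.

The fixed points (2) and the $O(KF)$ cost per step are unchanged. No link depends on a later one, so every finite chain is an initial segment of the infinite chain. We therefore analyse $K=\infty$. Replacing $m_t$ by $1$ recovers a common step-size.

## 3 Analysis

The analysis has four steps.

1. Section 3.1 bounds the amplification in the expected update independently of the chain length.
2. Section 3.2 proves almost sure convergence of the infinite chain.
3. Section 3.3 shows that averaging recovers the limit law of LSTD.
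4. Section 3.4 shows that random features make every MDP non-resonant with high probability.

Fix $r\ge1$ with $r>\rho(G)$. Such an $r$ always exists, and under the spectral condition we take $r=1$. We work in the Banach space of sequences $x=(x^0,x^1,\dots)$ with finite norm

$$
\|x\|=\sup_k r^{-k}|x^k|.
$$

By (2) it contains $\theta_*$. Define the bounded operators

$$
(Mx)^0=A_\mu x^0,\qquad (Mx)^k=Xx^k-\gamma Yx^{k-1},\qquad (\Lambda_mx)^k=2^{-(k\bmod m)}x^k .
$$

In Sections 3.1–3.3, the constants $C,c>0$ may depend on the problem, $r$ and $\beta$, but not on $k$, $m$ or $t$.

### 3.1 The Expected Update

**Proposition 1.** There is an $m_0$ such that for all $m\ge m_0$ and $\tau\ge0$,

$$
\|e^{-\tau\Lambda_mM}\|\le C2^m e^{-c_m\tau},\qquad c_m=c\,2^{-m}. \tag{4}
$$

For a non-resonant problem, a bound of this form also holds with $m=r=1$.

*Proof.* Changing the norm on $\mathbb C^F$ only changes $C$, so we may assume $|G|<qr$ for some $q<1$. Take $c$ smaller than the real parts of all eigenvalues of $X$ and $A_\mu$. On the half-plane $\operatorname{Re}\lambda\ge-c$, the functions

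$$
|(\lambda I+X)^{-1}|,\qquad |(\lambda I+A_\mu)^{-1}|,\qquad g(\lambda)=|G(\lambda)|/r
$$

are continuous and vanish at infinity. They are therefore bounded by some $\Gamma\ge1$. Moreover, there are $\delta>0$ and an integer $L$ such that $g(\lambda)\le q$ unless $\delta<|\lambda|<2^L\delta$.

Let $\operatorname{Re}\lambda\ge-c_m$ and $a_k=2^{-(k\bmod m)}$. The equation $(\lambda I+\Lambda_mM)x=y$ is equivalent to

$$
x^0=(\lambda I+A_\mu)^{-1}y^0,\qquad x^k=G(\lambda/a_k)\,x^{k-1}+a_k^{-1}\big((\lambda/a_k)I+X\big)^{-1}y^k. \tag{5}
$$

Among $m$ consecutive links, at most $L$ have $\delta<|\lambda/a_k|<2^L\delta$. Hence the product of $g(\lambda/a_k)$ over $\ell\le m$ consecutive links is at most $(\Gamma/q)^Lq^\ell$.

Choose $m_0$ with $(\Gamma/q)^Lq^{m_0}\le1/2$. For $m\ge m_0$, the product over $jm+\ell$ consecutive links is then at most $2^{-j}(\Gamma/q)^Lq^\ell$. The sum of these bounds over $j\ge0$ and $0\le\ell<m$ is bounded independently of $m$. Unrolling (5) therefore gives

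$$
\|(\lambda I+\Lambda_mM)^{-1}\|\le C2^m\qquad(\operatorname{Re}\lambda\ge-c_m).
$$

On the circle $|\lambda|=\|M\|+1$ this inverse has norm at most $1$. Now (4) follows from

$$
e^{-\tau\Lambda_mM}=\frac1{2\pi i}\oint e^{\tau\lambda}(\lambda I+\Lambda_mM)^{-1}d\lambda,
$$

taken along the boundary of $\{|\lambda|\le\|M\|+1,\ \operatorname{Re}\lambda\le-c_m\}$.

For a non-resonant problem, $\sum_\ell|G(\lambda)^\ell|<\infty$ whenever $\operatorname{Re}\lambda\ge0$. Then (5) with $m=r=1$ shows that $\lambda I+M$ is invertible. The compact spectrum of $-M$ thus lies in the open left half-plane, and the same formula gives exponential decay. ∎

It is convenient to express (4) through the norm $\|x\|_m=\sup_{\tau\ge0}e^{c_m\tau}\|e^{-\tau\Lambda_mM}x\|$. In this norm $e^{-\alpha\Lambda_mM}$ contracts by the factor $e^{-c_m\alpha}$. Since $\|e^{-\alpha\Lambda_mM}-I+\alpha\Lambda_mM\|\le C\alpha^2$ for $0\le\alpha\le1$, we obtain

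$$
\|x\|\le\|x\|_m\le C2^m\|x\|,\qquad \|(I-\alpha\Lambda_mM)x\|_m\le(1-c_m\alpha+C2^m\alpha^2)\|x\|_m. \tag{6}
$$

So with a fixed period $m\ge m_0$ and a small constant $\alpha$, the expected update converges geometrically. Under the spectral condition, neither the rate nor the bound on the overshoot depends on the chain length.

### 3.2 Convergence from a Single Trajectory

Our first main result needs no spectral assumption for convergence, and only that of Schmitt et al. for the joint limit.

**Proposition 2.** For every problem, staggered chained TD satisfies almost surely

$$
\sup_{k\ge0}\ r^{-k}|\theta^k_t-\theta^k_*|\le t^{-\beta/2+o(1)} .
$$

If $\rho(\gamma\Pi P)<1$, then almost surely, for all $k$ simultaneously,

$$
|\theta^k_t-\theta_\pi|\le t^{-\beta/2+o(1)}+|G^k(\theta^0_*-\theta_\pi)|,\qquad\text{and hence}\qquad\lim_{\min(k,t)\to\infty}\theta^k_t=\theta_\pi .
$$

For a non-resonant problem the same holds with the common step-size $t^{-\beta}$.

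The chain has infinitely many parameters, but the noise that drives it is finite-dimensional. This permits a pathwise argument in the spirit of Walk and Zsidó (1989). We handle the Markov dependence with a Poisson equation (Benveniste, Métivier and Priouret 1990).

*Proof.* Collect the data of step $t$ in the bounded vector

$$
\omega_t=\big(\phi_t(\phi_t-\gamma\phi_{t+1})^\top,\ R_{t+1}\phi_t,\ \rho_t\phi_t\phi_t^\top,\ \rho_t\phi_t\phi_{t+1}^\top,\ \rho_tR_{t+1}\phi_t\big),
$$

with stationary mean $\bar\omega$. Then (1) reads $\theta_{t+1}=\theta_t+\alpha_t\Lambda_{m_t}H(\omega_t,\theta_t)$. Here $H$ is linear in $\omega$ and affine in $\theta$, with $H(\bar\omega,\theta)=-M(\theta-\theta_*)$ and

$$
\|H(\omega,\theta)\|\le C|\omega|(1+\|\theta\|),\qquad \|H(\omega,\theta)-H(\omega,\theta')\|\le C|\omega|\,\|\theta-\theta'\|. \tag{7}
$$

*Filtering the noise.* By irreducibility there is a function $\psi$ with

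$$
\psi(s)-\mathbb E[\psi(S_{t+1})\mid S_t=s]=\mathbb E[\omega_t\mid S_t=s]-\bar\omega .
$$

Hence

$$
\omega_t-\bar\omega=\zeta_t+\psi(S_t)-\psi(S_{t+1}), \tag{8}
$$

where the $\zeta_t$ are bounded martingale differences. Let $\eta_1=0$ and $\eta_{t+1}=(1-\alpha_t)\eta_t+\alpha_t(\omega_t-\bar\omega)$. Then

$$
\eta_{t+1}=\sum_{j\le t}w_{tj}(\omega_j-\bar\omega),\qquad w_{tj}=\alpha_j\prod_{i=j+1}^t(1-\alpha_i).
$$

These weights sum to one. They are nondecreasing in $j$ because $(j+1)^\beta\le j^\beta+1$, so each is at most $\alpha_t$. By summation by parts, the $\psi$ terms contribute $O(\alpha_t)$. For the martingale terms we have $\sum_jw_{tj}^2\le\alpha_t$, so Azuma's inequality and the Borel–Cantelli lemma give

$$
|\eta_t|=O\big(\sqrt{\alpha_t\log t}\big)\quad\text{almost surely.} \tag{9}
$$

Fix a trajectory that satisfies (9). The rest of the proof is deterministic, and $t$ is taken sufficiently large.

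*One step.* Write $m=m_t$, $\Lambda=\Lambda_m$, $e_t=\theta_t-\theta_*$, and

$$
y_t=e_t-\Lambda H(\eta_t,\theta_t),\qquad y_t^+=e_{t+1}-\Lambda H(\eta_{t+1},\theta_{t+1}).
$$

By (7) and (9), $1+\|e_t\|\le2(1+\|y_t\|)$, and likewise for $e_{t+1}$ and $y_t^+$. Substituting $\alpha_t(\omega_t-\bar\omega)=\eta_{t+1}-\eta_t+\alpha_t\eta_t$ into the update gives

$$
y_t^+=(I-\alpha_t\Lambda M)y_t+\alpha_t(I-\Lambda M)\Lambda H(\eta_t,\theta_t)+\Lambda\big[H(\eta_{t+1},\theta_t)-H(\eta_{t+1},\theta_{t+1})\big].
$$

By (7), the last two terms have norm at most $C\alpha_t(|\eta_t|+|\eta_{t+1}|)(1+\|y_t\|)$.

Fix $0<\nu<\beta/2$. Since $4^{m_t}=t^{o(1)}$, we have $4^m(\alpha_t+|\eta_t|+|\eta_{t+1}|)=o(t^{-\nu})$. Hence (6) yields

$$
\|y_t^+\|_m\le(1-\tfrac12c_m\alpha_t)\|y_t\|_m+\tfrac14c_m\alpha_t\,t^{-\nu}.
$$

Let $\mathcal E_t=\max\{1,t^\nu\|y_t\|_{m_t}\}$. As $\beta<1$, eventually $1/t\le c_m\alpha_t/4$, and so

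$$
(t+1)^\nu\|y_t^+\|_m\le(1+1/t)(1-\tfrac14c_m\alpha_t)\,\mathcal E_t\le\mathcal E_t .
$$

*Changes of period.* If $m_{t+1}=m_t$, then $y_{t+1}=y_t^+$ and $\mathcal E_{t+1}\le\mathcal E_t$. Otherwise $\|y_{t+1}-y_t^+\|\le C|\eta_{t+1}|(1+\|y_t^+\|)$, and (6) gives $\mathcal E_{t+1}\le C2^{m_{t+1}}\mathcal E_t$. There are at most $m_t$ changes up to time $t$, so

$$
\mathcal E_t=O\big((C2^{m_t})^{m_t}\big)=t^{o(1)}.
$$

Thus $\|e_t\|\le\|y_t\|+C|\eta_t|(1+\|y_t\|)\le t^{-\nu+o(1)}$ for every $\nu<\beta/2$. This is the first claim, and the second follows from (3) with $r=1$. For a non-resonant problem, (6) holds with $m=1$ and the same proof applies with no changes of period. ∎

### 3.3 Averaging

Let $\bar\theta^k_n=n^{-1}\sum_{t\le n}\theta^k_t$. Let $\hat\theta_n$ be the off-policy LSTD estimate, which solves $\sum_{t\le n}\xi_t(\theta)=0$ for

$$
\xi_t(\theta)=\rho_t(R_{t+1}+\gamma\phi_{t+1}^\top\theta-\phi_t^\top\theta)\phi_t.
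$$

Because Proposition 2 is uniform in $k$, the averaging argument of Polyak and Juditsky (1992) applies to a link whose index grows with $n$.

**Proposition 3.** If $\rho(\gamma\Pi P)<1$ and $k_n$ is any deterministic sequence with $k_n/\log n\to\infty$, then staggered chained TD satisfies

$$
\sqrt n\,(\bar\theta^{k_n}_n-\theta_\pi)=A_\pi^{-1}\frac1{\sqrt n}\sum_{t\le n}\xi_t(\theta_\pi)+o_P(1).
$$

In particular, $\sqrt n\,(\bar\theta^{k_n}_n-\hat\theta_n)\to0$ in probability. For a non-resonant problem the same holds with the common step-size $t^{-\beta}$.

*Proof.* Take $r=1$. The linear maps

$$
\ell_k(x)=(M^{-1}x)^k=G^kA_\mu^{-1}x^0+\sum_{j=1}^kG^{k-j}X^{-1}x^j
$$

are bounded uniformly in $k$. If $x^j\to x^\infty$, then $\ell_k(x)\to(I-G)^{-1}X^{-1}x^\infty=A_\pi^{-1}x^\infty$. With the bilinear map $H_0(\omega,x)=H(\omega,x)-H(\omega,0)$ we have

$$
Me_t=H(\omega_t-\bar\omega,\theta_*)+H_0(\omega_t-\bar\omega,e_t)-H(\omega_t,\theta_t).
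$$

Sum over $t\le n$ and apply $\ell_{k_n}$. The left side becomes $n(\bar\theta_n^{k_n}-\theta_*^{k_n})$. We treat the three terms on the right in turn.

*First term.* By (8), $\sum_t(\omega_t-\bar\omega)=O_P(\sqrt n)$. Since $\theta^j_*\to\theta_\pi$, the maps $\omega\mapsto\ell_kH(\omega,\theta_*)$ converge pointwise. Their domain is finite-dimensional, so they converge in norm. The limit sends $\omega_t-\bar\omega$ to $A_\pi^{-1}\xi_t(\theta_\pi)$. This term therefore equals $A_\pi^{-1}\sum_t\xi_t(\theta_\pi)+o_P(\sqrt n)$.

*Second term.* Insert (8). By summation by parts and $\|e_{t+1}-e_t\|=O(\alpha_t)$, the $\psi$ terms contribute $O(n^{1-\beta})=o(\sqrt n)$. In the martingale terms, replace $e_t$ by $e_t\mathbf 1\{\|e_t\|\le t^{-1/4}\}$. By Proposition 2 this almost surely changes only finitely many summands, each bounded uniformly in $k$. After applying $\ell_{k_n}$, the modified sum has second moment $O(\sum_tt^{-1/2})=o(n)$.

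*Third term.* Its $k$th coordinate, before applying $\ell_{k_n}$, is $\sum_t(e^k_{t+1}-e^k_t)/\alpha^k_t$. Uniformly in $k$, we have $1/\alpha^k_t\le t^{\beta+o(1)}$. The increments of $1/\alpha_t^k$ are at most $t^{\beta-1+o(1)}$, except at the at most $m_n$ changes of period. Summation by parts and Proposition 2 bound this term by $n^{\beta/2+o(1)}=o(\sqrt n)$.

Finally, $\sqrt n\,|\theta_*^{k_n}-\theta_\pi|\to0$ by (3), which proves the expansion. LSTD has the same expansion, because $\hat\theta_n-\theta_\pi=\hat A_n^{-1}n^{-1}\sum_t\xi_t(\theta_\pi)$, where the empirical key matrix $\hat A_n$ converges to $A_\pi$. ∎

Thus $\lceil\log^2n\rceil$ links, at a cost of $O(F\log^2n)$ per step, attain the $n^{-1/2}$ rate and the asymptotic covariance of LSTD.

### 3.4 Bias with Random Features

For arbitrary features the spectral condition cannot be dropped: Schmitt et al. give a two-state example in which the fixed points (2) diverge. We now show that such features are rare on every MDP.

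**Definition 2.** Let $\Psi$ be any real matrix with $S$ rows of unit length, and let $\Sigma=\Psi\Psi^\top$. *Gaussian random features* are $\Phi=\Psi W$, where $W$ has $F$ columns of independent standard normal entries. The *effective number of states* $N$ and the *one-step correlation* $p\in[-1,1]$ are given by

$$
\frac1N=\max_s\sum_{s'}|\Sigma_{ss'}|\,d_{s'},\qquad p=\sum_{s,s'}d_sP_{ss'}\Sigma_{ss'} .
$$

This covers random projections of any normalised feature map. Independent entries correspond to $\Psi=I$. In that case $N=1/\max_sd_s$, and $p$ is the probability of a self-transition under $\pi$ from a state drawn from $d$.

We have $\mathbb EX=I$ and $\mathbb EY=pI$. However, $Y$ need not be close to its mean in norm even when $F\ll N$, because $\pi$ may send many states to the same successor (Section 4.2). We therefore study the zeros of

$$
f(z)=\det\big(I+z_1(X-I)+z_2(Y-pI)\big),\qquad z\in\mathbb C^2 .
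$$

The idea of bounding a spectral radius through moments of a characteristic polynomial comes from Bordenave, Chafaï and García-Zelada (2022) and Mohanty and Rajaraman (2025), who treat other ensembles.

**Proposition 4.** There is an absolute constant $c>0$ such that for every MDP, policy pair, $\Psi$ and $0<\varepsilon\le1$, the polynomial $f$ has no zero with $|z_1|,|z_2|\le1/\varepsilon$, except with probability at most

$$
8\exp\Big(-c\min\Big\{\frac{\varepsilon^2N}{F},\ \varepsilon\sqrt N\Big\}\Big). \tag{10}
$$

*Proof.* We use Lemmas 1–3 of the appendix. Write $\|\cdot\|_{\rm HS}$ for the Frobenius norm, $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable, and $[u^F]$ for the coefficient of $u^F$.

Let $q=c\min\{\varepsilon^2N/F,\varepsilon\sqrt N\}$, with $c\le1$ to be chosen small. We may assume $q\ge2$, since otherwise (10) exceeds one. With $\kappa=4/\varepsilon$ we then have

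$$
\kappa^2F/N\le8c,\qquad \kappa^2q(F+q)/N\le32c. \tag{11}
$$

*Deterministic bounds.* Fix $z$ with $|z_1|,|z_2|\le2/\varepsilon$. Put $E=D(z_1I+z_2P)$ and $Q=\Psi^\top E\Psi$. Then $\operatorname{tr}Q=z_1+z_2p$, so

$$
f(z)=\det\big((1-\operatorname{tr}Q)I+W^\top QW\big).
$$

Row $s$ of $E$ has absolute sum at most $\kappa d_s$, so every row of $\Sigma E$ has absolute sum at most $\kappa/N$. Hence row $s$ of $E_j=E(\Sigma E)^{j-1}$ has absolute sum at most $\kappa d_s(\kappa/N)^{j-1}$. Since $Q^j=\Psi^\top E_j\Psi$ and $|\Sigma_{ss'}|\le1$,

$$
|\operatorname{tr}Q^j|=|\operatorname{tr}(E_j\Sigma)|\le\kappa(\kappa/N)^{j-1},
$$

$$
\|Q^j\|_{\rm HS}^2=\operatorname{tr}(\Sigma E_j\Sigma E_j^*)\le\kappa^2(\kappa/N)^{2j-2}\sum_{s,s'}|\Sigma_{ss'}|d_sd_{s'}\le\frac{\kappa^2}N(\kappa/N)^{2j-2}.
$$

Define

$$
\Delta(u)=e^{(1-\operatorname{tr}Q)u}\det(I+uQ),\qquad B(u)=uQ(I+uQ)^{-1}. \tag{12}
$$

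For $|u|\le3F$ and $c\le1/48$, (11) gives $|u|\kappa/N\le1/2$. The power series of $B(u)$ and $\log\det(I+uQ)$ therefore converge. Summing them gives

$$
\|B(u)\|_{\rm HS}\le\frac{2\kappa|u|}{\sqrt N},\qquad \Delta(Fx)=e^{F(x+h(x))},
$$

where $h$ is analytic and $|h|\le9\kappa^2F/N\le72c$ on $|x|<3$.

*Concentration at one point.* Let $\bar f(z)=F!\,[u^F]\Delta(u)$, which is a polynomial in $z$. For small $c$, Lemma 3 shows that $\bar f(z)\ne0$. It also provides a circle of radius at most $2F$ on which the average of $|\Delta(u)u^{-F}|$ is at most $C_0|\bar f(z)|/F!$.

The term $j=0$ in Lemma 1 is $\bar f(z)$. Write each other term as a Cauchy integral over this circle. Then apply Minkowski's inequality, conditional Jensen and Lemma 2. Using $F!/(F-j)!\ge(F!)^{j/F}\ge(F/e)^j$ and (11), we find

$$
\Big\|\frac{f(z)}{\bar f(z)}-1\Big\|_{L^q}\le C_0\sum_{j\ge1}\Big(\frac{2e}F\Big)^j\Big(\frac{32F^2\kappa^2q(F+q)}N\Big)^{j/2}\le C_0\sum_{j\ge1}(64e\sqrt c)^j\le\frac1{4e}
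$$

for small enough $c$.

*All points at once.* The function $f/\bar f-1$ is analytic on the closed bidisc of radius $2/\varepsilon$. By Cauchy's formula in each variable, its largest modulus on the bidisc of radius $1/\varepsilon$ is at most four times its mean modulus on the torus $|z_1|=|z_2|=2/\varepsilon$. This maximum therefore has $L^q$ norm at most $1/e$. A zero of $f$ forces it to be at least one, which by Markov's inequality has probability at most $e^{-q}$. ∎

This gives our second main result.

**Proposition 5.** Take any MDP and policy pair as in Section 1, with Gaussian random features.

(a) Let $\varepsilon=1-\gamma|p|$, so that $\varepsilon\ge1-\gamma$. Except with probability at most (10), $\Phi$ has independent columns and the problem is non-resonant. In particular $\rho(\gamma\Pi P)<1$, and all conclusions of Propositions 2 and 3 hold, both with staggered and with common step-sizes.

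(b) Let $0<\varepsilon\le1-|p|$. Except with probability at most (10), $\Phi$ has independent columns and $\rho(\Pi P)<|p|+\varepsilon$.

*Proof.* Work on the event of Proposition 4. Since $\det X=f(1,0)\ne0$, the columns of $\Phi$ are independent.

(a) Suppose that $\operatorname{Re}\lambda\ge0$ and that $G(\lambda)$ has an eigenvalue $\zeta$ with $|\zeta|\ge1$. With $w=\gamma/\zeta$, the matrix

$$
\lambda I+X-wY=(\lambda+1-wp)I+(X-I)-w(Y-pI)
$$

is singular. So $f$ vanishes at $(1,-w)/(\lambda+1-wp)$. This is impossible, because $|w|\le1$ and $|\lambda+1-wp|\ge1-\gamma|p|=\varepsilon$.

(b) The nonzero eigenvalues of $\Pi P$ are those of $X^{-1}Y$. If one of them satisfies $|\zeta|\ge|p|+\varepsilon$, then $f$ vanishes at $(\zeta,-1)/(\zeta-p)$. But $|\zeta-p|\ge\varepsilon$, and if $|\zeta|>1$ then also $|\zeta-p|\ge|\zeta|(1-|p|)\ge\varepsilon|\zeta|$. Both coordinates thus have modulus at most $1/\varepsilon$, a contradiction. ∎

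The bound does not involve the importance ratios or the mixing time of either policy.

**The conjecture.** Schmitt et al. conjecture that $\rho(\Pi P)>1$ is unlikely on random MDPs when $S\gg F$. Their model has $\Psi=I$, and it obtains $d$ and the rows of $P$ by normalising uniform random variables. By Hoeffding's inequality, all the normalising sums exceed $S/3$ with probability tending to one. Then $N\ge S/3$ and $p\le3/S$. Part (b) now shows that $\rho(\Pi P)\to0$ in probability whenever $F/S\to0$, which proves the conjecture.

## 4 Diagnostic Markov Decision Processes

### 4.1 The Threestate MDP

This MDP of Schmitt et al. has three states in a line, with features $(1,1,1)$, $(1,2,1)$ and $(2,2,1)$. Its two actions move left or right, staying in place at the boundary. The behaviour is uniform and the target policy always moves right. Take $\gamma=0.99$. As $\Phi$ is invertible, $\Pi=I$ and $\rho(\gamma\Pi P)=0.99$, so staggered chained TD has the joint limit $\theta_\pi$. With a common step-size this fails.

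**Proposition 6.** On the Threestate MDP, let all links start from the same $\theta$ and share a deterministic nonincreasing step-size $\alpha_t\in(0,1]$ with $\sum_t\alpha_t=\infty$. For Lebesgue-almost every $\theta$, the sequence $\theta^t_t$ is almost surely unbounded.

*Proof.* By induction on $t$, every link $k\ge t-1$ equals the ordinary off-policy TD iterate at time $t$. De Asis et al. (2020) make the same observation for fixed-horizon TD. Thus $\theta^t_t$ is an affine function of $\theta$ with linear part

$$
Z_t=\prod_{j<t}\big(I-\alpha_j\rho_j\phi_j(\phi_j-\gamma\phi_{j+1})^\top\big).
$$

Factor $j$ has determinant $1+\alpha_jx_j$, where $x_j=\rho_j(\gamma\phi_j^\top\phi_{j+1}-\phi_j^\top\phi_j)$. After a left move $x_j=0$. After a right move $x_j$ is $1.92$, $1.86$ or $-0.18$, depending on the state, and each case has long-run frequency $1/6$. So the averages of $\log(1+x_j)$ converge almost surely to $\frac16\log(2.92\cdot2.86\cdot0.82)>0$. By concavity and summation by parts,

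$$
\log\det Z_t\ge\sum_{j<t}\alpha_j\log(1+x_j)\to\infty .
$$

Hence the vectors $v$ with $Z_tv$ bounded form a proper subspace. The initial values with bounded iterates lie in a translate of it, which is a null set. Fubini's theorem completes the proof. ∎

### 4.2 Baird's MDP with Random Features

Consider the dynamics of Baird's MDP on $S$ states. One action leads to state $1$, and the other to a uniformly chosen state among the rest. The target policy always takes the first action, and the behaviour takes it with probability $1/S$. Then $d$ is uniform and $P=\mathbf 1\mathbf e_1^\top$. With $\Psi=I$ we have $N=S$ and $p=1/S$.

**Proposition 7.** There are absolute constants $c,C>0$ such that on this MDP, for all large $S$ and all $1\le F\le S/2$,

$$
\Pr\big(\rho(\Pi P)\ge2\big)\ge c\exp\big(-C\min\{S/F,\sqrt S\}\big).
$$

*Proof.* The only possible nonzero eigenvalue of $\Pi P$ is $\mathbf 1^\top\Pi\mathbf e_1$. Here $\Pi$ projects orthogonally onto a uniformly random $F$-dimensional subspace. Hence $\Pi\mathbf e_1=b\,\mathbf e_1+\sqrt{b(1-b)}\,v$, where $b=\Pi_{11}$ and $v$ is an independent uniform unit vector orthogonal to $\mathbf e_1$. The eigenvalue therefore has the law of

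$$
b+\sqrt{b(1-b)}\ \frac{\sqrt{S-1}\,g}{\sqrt{g^2+a''}},\qquad b=\frac a{a+a'},
$$

with independent $g\sim\mathcal N(0,1)$, $a\sim\chi^2_F$, $a'\sim\chi^2_{S-F}$ and $a''\sim\chi^2_{S-2}$.

Let $T=\max\{F,\sqrt S\}$. We claim that $\Pr(T/2\le a\le4T)\ge ce^{-S/T}$. If $T=F$, this probability is positive for every $F$ and tends to one, so it is bounded below. If $T=\sqrt S>F$, one squared normal lies in $[T,2T]$ with probability at least $ce^{-T}=ce^{-S/T}$. The other $F-1$ squares sum to at most $2T$ with probability at least $1/2$. This proves the claim.

For large $S$, the events $S/4\le a'\le2S$ and $a''\le2S$ each have probability at least $1/2$. On all three events, $b(1-b)\ge T/(288S)$.

Let $x=2\sqrt{288S/T}$, so that $x^2=O(\sqrt S)$. With probability at least $ce^{-4x^2}$ we also have $g\ge2x$. Then $\sqrt{S-1}\,g/\sqrt{g^2+a''}\ge x$ for large $S$, and the eigenvalue is at least $2$. Multiplying the four probabilities proves the bound, since $S/T=\min\{S/F,\sqrt S\}$. ∎

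For $\gamma\ge1/2$, the dependence of the exponent in Proposition 5(a) on $N$ and $F$ is therefore optimal up to a constant factor. In particular, the failure probability need not vanish when $F$ is a fixed fraction of $N$, however small.

This MDP also shows why a bound on the $D$-weighted norm would not suffice. For large $F$, the norm of $\Pi P\Pi$ is $|\Pi\mathbf 1|\,|\Pi\mathbf e_1|=(1+o_P(1))F/\sqrt S$. When $\sqrt S\ll F\ll S$, a single backup can expand errors by an unbounded factor, although its spectral radius tends to zero.

## 5 Conclusion

We have strengthened the convergence theorem for chained TD in three ways:

- With staggered step-sizes, sampled updates converge for chains of any length. Under the spectral condition they converge uniformly along the chain, which a common step-size cannot guarantee.
- Under the same condition, a chain of polylogarithmic length has the limit law of LSTD after averaging.
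- With Gaussian random features, the spectral condition holds on every MDP with high probability once $F$ is small relative to $N$. The exponent of the failure probability is optimal.

The rates in Propositions 2 and 3 are asymptotic, and their problem-dependent constants may be large. Future work could seek finite-sample bounds, evaluate staggering empirically, and treat non-Gaussian or learned features.

## Appendix

## A Details on Random Features

Let $W'$ be an independent copy of $W$. Then $U=(W+W')/\sqrt2$ and $V=(W-W')/\sqrt2$ are independent standard Gaussian matrices. Let $\sigma_j(\cdot)$ denote the sum of the principal $j\times j$ minors of a matrix, with $\sigma_0=1$.

### A.1 Expanding the Determinant

The first lemma uses the multi-affine structure that underlies the mixed characteristic polynomials of Marcus, Spielman and Srivastava (2015).

**Lemma 1.** For any complex square matrix $Q$, with $\Delta$ and $B$ as in (12),

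$$
\det\big((1-\operatorname{tr}Q)I+W^\top QW\big)=\sum_{j=0}^F2^j(F-j)!\ \mathbb E\Big[[u^F]\,\Delta(u)\,\sigma_j\big(V^\top B(u)U\big)\ \Big|\ W\Big].
$$

*Proof.* Let $a=1-\operatorname{tr}Q$. Take formal variables $t_1,\dots,t_F$ with sum $u$, and define

$$
\mathcal D(Z_1,\dots,Z_F)=[t_1\cdots t_F]\ e^{au}\det\Big(I+Q\sum_it_iZ_i\Big).
$$

This is affine in each matrix $Z_i$, because $Z_i$ only occurs multiplied by $t_i$. Below, subscripts on $W,U,V$ select columns. By Sylvester's determinant identity and the expansion in principal minors,

$$
\mathcal D(W_1W_1^\top,\dots,W_FW_F^\top)=\sum_{J\subseteq\{1,\dots,F\}}a^{F-|J|}\det(W_J^\top QW_J)=\det(aI+W^\top QW).
$$

Given $W$, the matrices $I+2U_iV_i^\top$ are independent with means $W_iW_i^\top$. The determinant is therefore the conditional expectation of $\mathcal D$ at these matrices. By Sylvester's identity again, that value of $\mathcal D$ is

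$$
[t_1\cdots t_F]\ \Delta(u)\sum_J2^{|J|}\Big(\prod_{i\in J}t_i\Big)\det\big(V_J^\top(I+uQ)^{-1}QU_J\big).
$$

For any power series $h$ and $|J|=j$,

$$
[t_1\cdots t_F]\ h(u)\prod_{i\in J}t_i=(F-j)!\,[u^{F-j}]h(u)=(F-j)!\,[u^F]\,u^jh(u).
$$

Absorbing $u^j$ into the determinant and summing over $J$ proves the lemma. ∎

### A.2 Moments

We use Gaussian hypercontractivity (Janson 1997, Chapter 5). It states that a real or complex polynomial $Z$ of degree at most $j$ in independent standard normal variables satisfies $\|Z\|_{L^q}\le(q-1)^{j/2}\|Z\|_{L^2}$ for $q\ge2$.

**Lemma 2.** For any complex square matrix $B$, any $1\le j\le F$ and any $q\ge2$,

$$
\|\sigma_j(V^\top BU)\|_{L^q}\le\big(2q(F+q)\|B\|_{\rm HS}^2\big)^{j/2}.
$$

*Proof.* Let $L=BU$. By the Cauchy–Binet formula, $\sigma_j(V^\top L)=\sum_{I,J}\det V_{IJ}\det L_{IJ}$, summed over row sets $I$ and column sets $J$ of size $j$. Distinct minors of $V$ are orthogonal, and each has second moment $j!$. So the second moment given $U$ is $j!\,\sigma_j(L^*L)$. Hypercontractivity in $V$ gives

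$$
\|\sigma_j(V^\top BU)\|_{L^q}^2\le q^j\,j!\,\|\sigma_j(L^*L)\|_{L^{q/2}}.
$$

The matrix $R=B^*B+\overline{B^*B}$ is real and positive semidefinite, has trace $2\|B\|_{\rm HS}^2$, and satisfies $L^*L\preceq U^\top RU$. Hence $\sigma_j(L^*L)\le\sigma_j(U^\top RU)$. To bound the moments of the right side we may take $R=\operatorname{diag}(r_i)$, by rotation invariance. Hadamard's inequality then gives

$$
\sigma_j(U^\top RU)=\sigma_j(R^{1/2}UU^\top R^{1/2})\le\sum_{|I|=j}\ \prod_{i\in I}r_i\,(UU^\top)_{ii}.
$$

The $(UU^\top)_{ii}$ are independent $\chi^2_F$ variables. Their $n$th moment is $F(F+2)\cdots(F+2n-2)$. Taking $n=\lceil q/2\rceil$ bounds their $L^{q/2}$ norm by $F+q$. The lemma follows from Minkowski's inequality and $j!\sum_{|I|=j}\prod_{i\in I}r_i\le(\operatorname{tr}R)^j$. ∎

### A.3 A Saddle-Point Estimate

**Lemma 3.** There are absolute constants $\delta_0,C_0>0$ with the following property. If $h$ is analytic with $|h|\le\delta_0$ on $|x|<3$, and $F\ge1$ is an integer, then for some $R\in[1/2,3/2]$,

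$$
\frac1{2\pi}\int_{-\pi}^{\pi}\big|e^{F(x+h(x))}x^{-F}\big|\,d\vartheta\le C_0\,\big|[x^F]e^{F(x+h(x))}\big|,
$$

where $x=Re^{i\vartheta}$ in the integral. In particular, the coefficient on the right is nonzero.

*Proof.* Take $\delta_0\le1/70$. Cauchy's estimates give $|h'|\le\delta_0$ and $|h''|\le2\delta_0$ on $|x|\le2$. By Rouché's theorem there is an $x_0$ with $|x_0-1|\le3\delta_0$ and $x_0+x_0h'(x_0)=1$. Put $R=|x_0|$ and

$$
\varphi(\vartheta)=x_0(e^{i\vartheta}-1)+h(x_0e^{i\vartheta})-h(x_0)-i\vartheta,\qquad \varphi_0(\vartheta)=e^{i\vartheta}-1-i\vartheta .
$$

By Cauchy's formula, the claim is equivalent to $\int|e^{F\varphi}|\le C_0|\int e^{F\varphi}|$, with both integrals over $[-\pi,\pi]$.

Both $\varphi$ and $\varphi_0$ vanish at zero together with their first derivatives. With $x=x_0e^{i\vartheta}$,

$$
|\varphi''-\varphi_0''|=|(x_0-1)e^{i\vartheta}+xh'(x)+x^2h''(x)|\le13\delta_0,
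$$

so $|\varphi-\varphi_0|\le7\delta_0\vartheta^2$. Since $\operatorname{Re}\varphi_0\le-\vartheta^2/5$, both functions have real part at most $-\vartheta^2/10$. It follows that, with absolute implied constants,

$$
\int|e^{F\varphi}|=O(F^{-1/2}),\qquad \int|e^{F\varphi}-e^{F\varphi_0}|\le7\delta_0F\int\vartheta^2e^{-F\vartheta^2/10}\,d\vartheta=O(\delta_0F^{-1/2}).
$$

On the other hand, Stirling's inequality gives

$$
\frac1{2\pi}\int e^{F\varphi_0}=\frac{e^{-F}F^F}{F!}\ge\frac1{e\sqrt F}.
$$

For small enough $\delta_0$ we thus have $\frac1{2\pi}|\int e^{F\varphi}|\ge1/(2e\sqrt F)$, which proves the lemma. ∎
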